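# A logarithmic barrier for total variation restoration of Poisson data with analytic blur, and the effect of hypersurface smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypersurface regularization is usually regarded as a numerical surrogate of total variation. We prove that, in deblurring with the Kullback–Leibler fidelity, the two models have different orders of accuracy. The setting is a periodic continuous model in dimension $d=2,3$, with a positive background, exact photon positions and exposure $N$. The transfer function decays like $e^{-a|\xi|^s}$, $1\le s\le 2$. For any prescribed regularization parameter $\beta\le1$ and any image of bounded variation that is Lipschitz and nonconstant on some ball, the $L^1$ error of total variation is at least $c(\ln N)^{-d/s}$ with high probability. The same holds for smoothing parameters $\delta\le\exp(-C(\ln N)^d)$. For an analytic image, any fixed $\delta\in(0,1]$ and a suitable $\beta$ give instead an error at most $C\exp(-c(\ln N)^{1/s})$. For $d=2$ and $N^{-1+\gamma}\le\beta\le1$, with $\gamma>0$ fixed, we also describe the total variation solution exactly. With high probability it is unique and piecewise constant, with $O((\ln N)^{2/s})$ regions of positive intensity. This order is sharp in the worst case.

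## 1. Introduction

In microscopy and astronomy an object $u^*\ge0$ is observed through the photons it emits. These form a Poisson process with intensity $N(Hu^*+b)$, where $H$ is a blurring operator, $b>0$ is a background and $N$ measures the exposure [1, 2]. A standard restoration minimizes, over nonnegative images, the Kullback–Leibler (KL) divergence plus $\beta$ times

$$S_\delta(u)=\int\sqrt{\delta^2+|Du|^2}. \tag{1}$$

For $\delta=0$ this is the Total Variation (TV) [3], and for $\delta>0$ it is the Hypersurface (HS) potential [4, 5]. We call the two models KL-TV and KL-HS.

The role of $\delta$ was examined numerically in [6] and by Bonettini and Ruggiero [7], whose extragradient method applies to every $\delta\ge0$. They computed the reconstruction error on a grid in the $(\beta,\delta)$-plane. The error was insensitive to very small values of $\delta$, TV produced cartoons with some staircasing, and in both deblurring tests the best $\delta$ was positive. This raises two questions. Can $\delta$ change the order of the error? How coarse is the cartoon obtained for $\delta=0$?

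Staircasing has been analyzed in finite dimension [8], for signals [9] and for denoising [10, 11]. For deblurring, the representer theorems of [12, 13] provide a solution that is a finite sum of indicator functions. Their bound on the number of terms is of the order of the number of measurements, here the number of photons. Much more is proved in [14], when the object is itself a cartoon and satisfies a nondegenerate source condition. The convergence rates of [15] are upper bounds in a Bregman distance, which for TV does not control a norm.

The closest results come from statistics. For $\beta=0$ the problem is maximum likelihood estimation of a mixture. Polyanskiy and Wu [16] showed that, for one dimensional Gaussian mixtures, this estimator has logarithmically many atoms. Higher dimensions are treated by Jiang [17], for a randomly reweighted likelihood, and by Han, Shen and Wu [18]. The atoms in those works are points, whereas for TV they are sets of unknown shape.

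The aim of this paper is to answer both questions for a periodic continuous model with exact photon positions and analytic blur, including Gaussian and Moffat point spread functions. The main observation is that TV is affine along monotone changes of contrast. A restored image with many grey levels therefore lies on a flat face of high dimension. We show that this is unlikely, by a volume comparison in the space of photon positions. The argument is related to the use of Stein's identity for counting degrees of freedom [19] and to monotone changes of variables [20]. We carry it out at a finite scale, so that it also covers small $\delta>0$.

Section 2 contains the model and some preliminary estimates. In Section 3 we prove the logarithmic lower bound for KL-TV, and the faster upper bound for KL-HS on analytic images. In Section 4 we count the regions of the planar KL-TV solution, using a bandwidth estimate for cartoons whose edges have prescribed curvature. Section 5 summarizes the results and their limits.

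## 2. Continuous formulation

### 2.1. The model

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$. We write $\|\cdot\|$ for the $L^2$ norm, $P_D$ for the projection onto the frequencies $|\xi|\le D$, and $\operatorname{Per}$ for the perimeter. In (1) the singular part of $Du$ contributes its total mass, so that $TV=S_0\le S_\delta\le TV+\delta$.

Let $Hu=h*u$, where $h\ge0$, $\int h=1$ and

$$a_0^{-1}e^{-a_1|\xi|^s}\le|\hat h(\xi)|\le a_0e^{-a_2|\xi|^s},\qquad \xi\in\mathbb Z^d, \tag{2}$$

for some $s\in[1,2]$ and $a_0,a_1,a_2>0$. Periodized Gaussian kernels have $s=2$, and periodized Moffat kernels have $s=1$.

Put $\lambda_u=Hu+b$, with $b>0$ constant. The object satisfies $u^*\ge0$ and $\|u^*\|_{BV}=\|u^*\|_{L^1}+TV(u^*)\le M$, and we set $\lambda^*=\lambda_{u^*}$. The data are the points $X_1,\dots,X_n$ of a Poisson process with intensity $N\lambda^*$. Up to a constant, the functional to be minimized over $u\ge0$ is

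$$J_\delta(u)=N\int\lambda_u-\sum_{i=1}^n\ln\lambda_u(X_i)+N\beta S_\delta(u). \tag{3}$$

Here $\beta\in(0,1]$ is deterministic and may depend on $N$, while $\delta\in[0,1]$.

We fix $\alpha\ge1$ and $\gamma\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C$ depend only on $d,h,b,M,\alpha,\gamma$. All statements are for $N$ larger than a threshold with the same dependence as the constants.

Minimizers of (3) exist by compactness in $BV$. Comparing a minimizer $u$ with $tu$ as $t\uparrow1$ gives $\int u\le n/N$. Set

$$M_1=2(M+b),\qquad U=\Big\{u\in BV:\ u\ge0,\ \int u\le M_1+1\Big\}.$$

For $u\in U$ we have $\lambda_u\ge b$, and each derivative of $\lambda_u$ is uniformly bounded.

Let $\bar u\ge0$ minimize the noise-free functional $\int(\lambda_u-\lambda^*\ln\lambda_u)+\beta TV(u)$, and let $\bar\lambda=\lambda_{\bar u}$. The same comparison shows that $\bar u\in U$. Its optimality condition is

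$$\int\Big(1-\frac{\lambda^*}{\bar\lambda}\Big)(\lambda_u-\bar\lambda)+\beta\big(TV(u)-TV(\bar u)\big)\ge0\qquad\forall u\ge0. \tag{4}$$

### 2.2. Preliminary estimates

We use two frequency scales,

$$R=(C_0\ln N)^{1/s},\qquad D=N^{1/d-\gamma/4},$$

where $C_0\ge1$ is so large that

$$\sum_{|\xi|>R}|\hat h(\xi)|e^{a_2|\xi|/2}\le N^{-11}. \tag{5}$$

Thus $R^d\ge\ln N$ and $\|(I-P_R)Hw\|_{C^2}\le N^{-10}\|w\|_{L^1}$. Define

$$Z(f)=\sum_if(X_i)-N\int f\lambda^*,\qquad \mathcal Lf=\Delta f+\nabla\ln\lambda^*\cdot\nabla f.$$

Integration by parts gives $\int\lambda^*\mathcal Lf=0$.

**Lemma 2.1** *There is an event $G$, of probability at least $1-N^{-\alpha}/2$, on which $n\le M_1N$ and the following properties hold.*

*i) Every scalar or vector function $q$ with $\|q\|_{H^2}\le D^2(\ln N)\|q\|$ satisfies*
$$cN\|q\|^2\le\sum_i|q(X_i)|^2\le CN\|q\|^2 .$$

*ii) Every $q=P_Rq$ satisfies*
$$|Z(q/\lambda^*)|+|Z(q/\bar\lambda)|+R^{-2}|Z(\mathcal L(q/\bar\lambda))|\le C\sqrt{NR^d}\,\|q\| .$$

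*Proof.* Divide the torus into cubes of side $\varepsilon=1/\lceil N^{1/d-\gamma/8}\rceil$. The expected count in each cube is at least $cN^{\gamma/4}$. By Chernoff's bound, outside an event of probability $N^{-\alpha}/4$ all counts lie between one half and twice their means. In particular $n\le M_1N$.

Let $\tilde q$ be the average of $q$ on each cube. The inequalities in i) hold for $\tilde q$. Since $d\le3$, the Sobolev and Poincaré inequalities give, on each cube $Q$,

$$\sup_Q|q-\tilde q|^2\le C\varepsilon^{-d}\int_Q\big(\varepsilon^2|\nabla q|^2+\varepsilon^4|\nabla^2q|^2\big).$$

Now $\|\nabla q\|^2\le C\|q\|\|q\|_{H^2}$ and $\varepsilon^2D^2\ln N\to0$. Hence both $\|q-\tilde q\|^2$ and $N^{-1}\sum_i|q-\tilde q|^2(X_i)$ are $o(1)\|q\|^2$. This proves i).

For ii) we use Bernstein's inequality for Poisson processes [21],

$$\mathbb P(|Z(f)|>t)\le2\exp\Big(-\frac{t^2}{2N\int f^2\lambda^*+\frac23t\|f\|_\infty}\Big).$$

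If $q$ is real and $\|q\|=1$, the three functions involved (including the factor $R^{-2}$) have $L^2$ norm at most $C$ and supremum at most $CR^{d/2}$. Take $t=C'\sqrt{NR^d}$ with $C'$ large. A union bound over a $1/2$-net of the unit sphere, which has at most $5^{(2R+1)^d}$ elements, proves ii) outside an event of probability $N^{-\alpha}/4$. □

Let $e=\lambda_u-\lambda_{u'}$ with $u,u'\in U$. We apply the lemma to $P_Re$ and its derivatives, and (5) to the remainder. On $G$ this gives

$$\sum_ie(X_i)^2\ge cN\|e\|^2-N^{-18},\qquad \sum_{j=0}^2R^{-2j}\sum_i|\nabla^je(X_i)|^2\le CN\|e\|^2+N^{-18}, \tag{6}$$

$$|Z(e/\lambda^*)|+|Z(e/\bar\lambda)|+R^{-2}|Z(\mathcal L(e/\bar\lambda))|\le C\sqrt{NR^d}\,\|e\|+N^{-8}. \tag{7}$$

On $G$, all minimizers of (3) belong to $U$.

**Lemma 2.2** *The following properties hold on $G$.*

*i) If $u\in U$ and $J_0(u)\le\min J_0+1$, then $N\|\lambda_u-\bar\lambda\|^2\le CR^d$.*

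*ii) If $u,u'\in U$ both satisfy $J_0\le\min J_0+N^{-9}$, then $\|\lambda_u-\lambda_{u'}\|_{C^2}\le N^{-4}$.*

*iii) If $u$ minimizes $J_\delta$, then*
$$\|\lambda_u-\lambda^*\|^2\le C(\beta+R^d/N),\qquad S_\delta(u)\le S_\delta(u^*)+\frac{CR^d}{N\beta}.$$

*Proof.* We use $\ln(1+t)\le t-ct^2$ for $-1<t\le C$. With $e=\lambda_u-\bar\lambda$, condition (4) gives

$$1\ge J_0(u)-J_0(\bar u)\ge-Z(e/\bar\lambda)+c\sum_ie(X_i)^2 .$$

Then i) follows from (6) and (7).

For ii), put $e=\lambda_u-\lambda_{u'}$. Comparison with $(u+u')/2$ gives $\sum_ie(X_i)^2\le CN^{-9}$, so $\|e\|\le CN^{-5}$. Moreover $\|e\|_{C^2}\le CR^4\|e\|+CN^{-10}$.

For iii), put $e=\lambda_u-\lambda^*$. The inequality $J_\delta(u)\le J_\delta(u^*)$ yields

$$c\sum_ie(X_i)^2+N\beta\big(S_\delta(u)-S_\delta(u^*)\big)\le Z(e/\lambda^*).$$

By (6), (7) and Young's inequality, $cN\|e\|^2+N\beta(S_\delta(u)-S_\delta(u^*))\le CR^d$. Since $S_\delta(u^*)\le M+1$, both bounds follow. □

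Suppose that $N^{-1+\gamma}\le\beta\le N^{-\gamma}$, and set $L=(\gamma\ln N/(8a_1))^{1/s}$. By iii) and (2), on $G$ every minimizer of $J_\delta$ satisfies

$$S_\delta(u)\le S_\delta(u^*)+N^{-\gamma/2},\qquad\|P_L(u-u^*)\|\le N^{-\gamma/4}. \tag{8}$$

## 3. Influence of the smoothing parameter on the error

### 3.1. Analysis of the flat directions

We say that $\psi$ *has bandwidth* $D'\ge1$ if $\|(I-P_{D'})\psi\|_{H^4}\le\|\psi\|$. This implies

$$\|\psi\|_{H^j}\le C(D')^{j-l}\|\psi\|_{H^l},\qquad0\le l\le j\le4. \tag{9}$$

A linear space $V\subset BV$ is called *$\rho$-flat at $u$* if it has the following two properties.

(F1) For every $w\in V$, the function $Hw$ has bandwidth $D$.

(F2) There is a linear functional $\vartheta$ on $V$ such that $u+w\ge0$ and $TV(u+w)\le TV(u)+\vartheta(w)$ whenever $w\in V$ and $\|Hw\|\le\rho$.

**Lemma 3.1** *Let $0<r\le N^{-12}$ and $k\ge1$. Consider the data in $G$ for which there exist an image $u\ge0$ with*
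$$\int u\le M_1,\qquad J_0(u)\le\min J_0+r^4,$$
*and a $k$-dimensional space that is $Nr$-flat at $u$. These data are contained in an event of probability at most $\exp(CR^d-ck)$. The constants do not depend on $r$ or $k$.*

*Proof.* Condition on $n\le M_1N$. The vector $X=(X_1,\dots,X_n)$ then has a law $\mathbb P_n$ with density $\pi(X)$ proportional to $\prod_i\lambda^*(X_i)$. Put $\tau=R^{-2}$, $F_v=\ln(\lambda_v/\bar\lambda)$ and

$$\Psi(X)=\max_{v\in U}\Big\{\sum_iF_v(X_i)-N\int\lambda_v-N\beta\,TV(v)\Big\},\qquad X\in\mathbb R^{dn}.$$

The expression in braces differs from $-J_0(v)$ by a term independent of $v$. For large $N$ we have $\tau|\nabla^2F_v|\le1/4$ for all $v\in U$. Hence

$$T(X')=\operatorname*{argmin}_{X''}\ \tfrac12|X''-X'|^2+\tau\Psi(X'')$$

is well defined and continuous. Since $\Psi$ is periodic, $T$ induces a map of $\mathbb T^{dn}$. Let $B(X,r)$ denote a Euclidean ball, of volume $|B_r|$. We shall prove that every $X$ as in the statement satisfies

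$$\mathbb P_n\big(T^{-1}B(X,r)\big)\ge e^{ck-CR^d}\,\pi(X)\,|B_r|. \tag{10}$$

By Fubini's theorem, the integral of the left side over $X\in\mathbb T^{dn}$ equals $|B_r|$. Thus the set where (10) holds has probability at most $e^{CR^d-ck}$, which proves the lemma.

Fix such an $X$, with its image $u$ and space $V$. Write $F=F_u$. Let $a=(\nabla F(X_i))_i$, and let $B$ be the block diagonal matrix with blocks $\nabla^2F(X_i)$.

*Step 1: a space of displacements.* For $w\in V$ put $\varphi=Hw/\lambda_u$. The subspace $V'=\{w\in V:P_R\varphi=0\}$ has dimension at least $k-CR^d$. On $V'$ we have $\|\nabla\varphi\|\ge R\|\varphi\|$.

Multiplication by $\lambda_u^{\pm1}$ is bounded on Sobolev spaces, so (9) holds for $\varphi$ with $D'=D$. Therefore Lemma 2.1 i) applies to both $\varphi$ and $\nabla\varphi$, and

$$cN\|\varphi\|^2\le\sum_i\varphi(X_i)^2\le C_1\tau\sum_i|\nabla\varphi(X_i)|^2,\qquad w\in V'. \tag{11}$$

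As $H$ is injective, so is the map $w\mapsto(\nabla\varphi(X_i))_i$ on $V'$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{dn}$ onto its range, and let $\kappa=\min(1,1/C_1)$.

*Step 2: a lower bound for $\Psi$.* We claim that, for $|Y|\le6r$,

$$\Psi(X+Y)\ge\Psi(X)+a\cdot Y+\tfrac12Y^TBY+\frac{\kappa}{2\tau}|\Pi Y|^2-N^{-2}r^2. \tag{12}$$

Choose $w\in V'$ with $(\nabla\varphi(X_i))_i=(\kappa/\tau)\Pi Y$. By (11) and (9) we have $\|\varphi\|\le r$ and $\|\varphi\|_{C^2}\le N^2r$. In particular, (F2) applies to $tw$ for $|t|\le1$, and $u+tw\in U$. Set

$$\Theta=\sum_i\varphi(X_i)-N\int Hw-N\beta\vartheta(w).$$

Comparing $J_0(u)$ with $J_0(u\pm rw)$ gives $r|\Theta|\le r^4+r^2\sum_i\varphi(X_i)^2$. Hence $|\Theta|\le CNr^3$.

Now use $v=u+w$ in the definition of $\Psi(X+Y)$, noting that $F_{u+w}=F+\ln(1+\varphi)$. Taylor's formula yields

$$\Psi(X+Y)\ge\Psi(X)-r^4+a\cdot Y+\tfrac12Y^TBY+\Theta+\sum_i\Big(\nabla\varphi(X_i)\cdot Y_i-\tfrac12\varphi(X_i)^2\Big)-CN^7r^3 .$$

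By (11) and the choice of $\kappa$, the sum is at least $\kappa|\Pi Y|^2/(2\tau)$. This proves (12).

*Step 3: local convexity.* Let $|Y|\le6r$, and let $v$ attain the maximum defining $\Psi(X+Y)$. For the data $X$, this $v$ satisfies

$$J_0(v)\le\min J_0+C\sqrt n\,r\le\min J_0+N^{-9}.$$

By Lemma 2.2 ii), $\|F_v-F\|_{C^2}\le CN^{-4}$. On the ball $|Y|\le6r$, the function

$$\Psi(X+Y)-\tfrac12Y^T(B-N^{-2}I)Y$$

is therefore a supremum of convex functions, and so it is convex.

*Step 4: an ellipsoid mapped into $B(X,r)$.* Let $Q=I+2\tau B+\kappa\Pi$, so that $\frac12I\le Q\le4I$. Take $z$ with

$$z^TQ^{-1}z\le(1-1/N)r^2, \tag{13}$$

which implies $|z|\le2r$. Write $T(X+\tau a+z)=X+Y$. Then $Y$ minimizes

$$\Gamma(Y)=\tfrac12|Y-\tau a-z|^2+\tau\Psi(X+Y).$$

Using $v=u$ in the definition of $\Psi$, we get $0\ge\Gamma(Y)-\Gamma(0)\ge\frac38|Y|^2-|z||Y|-r^4$. Hence $|Y|\le6r$. Steps 2 and 3 now give, respectively,

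$$\Gamma(Y)-\Gamma(0)\ge-z\cdot Y+\tfrac12Y^T(I+\tau B+\kappa\Pi)Y-N^{-2}r^2,$$

$$\Gamma(0)-\Gamma(Y)\ge\tfrac12Y^T(I+\tau B)Y-18N^{-2}r^2 .$$

Adding these inequalities, we obtain

$$|Y|^2\le2z\cdot Y-Y^TQY+38N^{-2}r^2\le z^TQ^{-1}z+38N^{-2}r^2<r^2 .$$

*Step 5: the probability of the ellipsoid.* Since $n\le M_1N$, the set (13) has volume at least $c\sqrt{\det Q}\,|B_r|$. Since $0<I+2\tau B\le2I$,

$$\det Q\ge\det(I+2\tau B)\,(1+\kappa/2)^{k-CR^d}.$$

Expanding $\ln\lambda^*$ and $\ln\det$, we find for $z$ as in (13)

$$\ln\frac{\pi(X+\tau a+z)\sqrt{\det(I+2\tau B)}}{\pi(X)}\ge\tau\sum_i\mathcal LF(X_i)-C\tau^2\sum_i\big(|\nabla F|^2+|\nabla^2F|^2\big)(X_i)-1. \tag{14}$$

Put $e=\lambda_u-\bar\lambda$ and $q=e/\bar\lambda$, so that $F=\ln(1+q)$. Lemma 2.2 i) gives $N\|e\|^2\le CR^d$. By (6), the second sum in (14) is at most $CR^{d+4}$. For the first sum we write

$$\mathcal LF=\mathcal Lq-\frac{q\,\mathcal Lq}{1+q}-\frac{|\nabla q|^2}{(1+q)^2}.$$

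Here $\sum_i\mathcal Lq(X_i)=Z(\mathcal Lq)=O(R^{d+2})$ by (7). The other two terms contribute $O(R^{d+2})$ by (6). So the right side of (14) is at least $-CR^d$. Integrating $\pi$ over the ellipsoid proves (10). □

### 3.2. Application to the KL-TV and KL-HS models

**Theorem 1** *In the setting of Section 2.1, assume that $u^*$ is Lipschitz and nonconstant on some ball. There are constants $c,C>0$, depending also on $u^*$, such that for each $\beta\in(0,1]$ the following holds with probability at least $1-N^{-\alpha}$. For all*
$$0\le\delta\le\exp\big(-C(\ln N)^d\big),$$
*every minimizer $u$ of $J_\delta$ satisfies*
$$\|u-u^*\|_{L^1}\ge c\,(\ln N)^{-d/s}.$$

*Proof.* Take a compact interval $\mathcal I$ of positive length in the interior of the range of $u^*$ on the ball. By the relative isoperimetric inequality, the sets $\{u^*>t\}$, $t\in\mathcal I$, have perimeter bounded below in the ball. The coarea formula then gives $|\{u^*\in\mathcal I'\}|\ge c|\mathcal I'|$ for every interval $\mathcal I'\subset\mathcal I$.

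Let $k=\lceil C_2R^d\rceil$, with $C_2\ge1$ so large that the bound of Lemma 3.1 is at most $N^{-\alpha}/2$. Divide $\mathcal I$ into $m=2k$ equal intervals, and let $\phi_j$ be the tent function of height one on the $j$-th interval. Suppose that $G$ holds and that a minimizer $u$ of $J_\delta$ satisfies $\|u-u^*\|_{L^1}\le\theta/m$, where $\theta>0$ will be chosen below.

Set $v_j=\phi_j(u^*)$ and $w_j=\phi_j(u)$. The $v_j$ are orthogonal, and

$$\|v_j\|^2\ge c_1/m,\qquad\sum_jTV(v_j)\le Cm,\qquad\sum_j\|v_j-w_j\|^2\le Cm\|u-u^*\|_{L^1}\le C\theta .$$

Averaging the inequality $\|v_j(\cdot+y)-v_j\|^2\le|y|\,TV(v_j)$ over $|y|\le1/D_1$ gives $\|(I-P_{D_1})v_j\|^2\le C\,TV(v_j)/D_1$. With $D_1=m/\theta$, it follows that

$$\sum_j\|v_j-P_{D_1}w_j\|^2\le C\theta .$$

The left side is the squared Hilbert–Schmidt norm of the map $\zeta\mapsto\sum_j\zeta_j(v_j-P_{D_1}w_j)$ on $\mathbb R^m$. Fix $\theta$ so small that at most $k$ of its singular values exceed $\frac12\sqrt{c_1/m}$. There is then a $k$-dimensional space of vectors $\zeta$ on which $w=\sum_j\zeta_jw_j$ satisfies

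$$\|P_{D_1}w\|\ge\tfrac12\sqrt{c_1/m}\,|\zeta| .$$

Let $V$ be the corresponding $k$-dimensional space of functions. By (2),

$$\|Hw\|\ge e^{-Cm^s}|\zeta|,\qquad\|w\|_\infty\le|\zeta|. \tag{15}$$

Since $D$ is a positive power of $N$, (2) and (15) imply (F1).

Let $\rho=e^{-C'm^s}$ with $C'$ large. If $\|Hw\|\le\rho$, then (15) shows that the map $t\mapsto t+\sum_j\zeta_j\phi_j(t)$ is nondecreasing. It also fixes $0$. Thus $u+w\ge0$, and the coarea formula gives

$$TV(u+w)=TV(u)+\sum_j\zeta_j\int\phi_j'(t)\operatorname{Per}(\{u>t\})\,dt .$$

So $V$ is $\rho$-flat at $u$.

Finally, put $r=\rho/N$. Since $m^s\asymp(\ln N)^d$, we have $r\le N^{-12}$. The assumption on $\delta$, with $C$ large, gives

$$J_0(u)\le\min J_0+N\delta\le\min J_0+r^4 .$$

The data therefore belong to the exceptional event of Lemma 3.1. On the rest of $G$, the error exceeds $\theta/m\ge c(\ln N)^{-d/s}$. □

The upper bound uses the Bregman distance method of [15]. For $\delta>0$ this distance controls the whole gradient.

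**Theorem 2** *In the setting of Section 2.1, assume that $u^*$ is real analytic and that $N^{-1+\gamma}\le\beta\le N^{-\gamma}$. With probability at least $1-N^{-\alpha}$, for all $\delta\in(0,1]$ every minimizer $u$ of $J_\delta$ satisfies*
$$\|u-u^*\|_{BV}\le C\delta^{-5}\exp\big(-c\,\delta(\ln N)^{1/s}\big),$$
*where $c,C$ depend also on $u^*$.*

*Proof.* Let $p=\nabla u^*/\sqrt{\delta^2+|\nabla u^*|^2}$. On a complex strip of width $c\delta$ we have $|\operatorname{Im}\nabla u^*|\le\delta/2$. There the real part of $\delta^2+\sum_j(\partial_ju^*)^2$ is at least $(\delta^2+|\nabla u^*|^2)/2$. So $p$ extends holomorphically to the strip and is bounded by $\sqrt2$. Consequently

$$\|(I-P_L)p\|_\infty\le C\delta^{-3}e^{-c\delta L}.$$

Consider the Bregman distance

$$\mathcal B=S_\delta(u)-S_\delta(u^*)-\int p\cdot D(u-u^*).$$

Split $p=P_Lp+(I-P_L)p$ and integrate the first part by parts. On $G$, (8) gives

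$$\mathcal B\le N^{-\gamma/2}+CLN^{-\gamma/4}+C\delta^{-3}e^{-c\delta L}\le C\delta^{-3}e^{-c\delta L}.$$

On bounded sets, the Hessian of $y\mapsto\sqrt{\delta^2+|y|^2}$ is at least $c\delta^2I$. Also $1-|p|\ge c\delta^2$. Let $\nabla u$ and $D^su$ be the absolutely continuous and singular parts of $Du$. Convexity yields

$$\mathcal B\ge c\delta^2\Big(\int\min\big\{|\nabla u-\nabla u^*|^2,|\nabla u-\nabla u^*|\big\}+|D^su|(\mathbb T^d)\Big).$$

Hence $TV(u-u^*)\le C(\sqrt{\mathcal B}/\delta+\mathcal B/\delta^2)$. The mean of $u-u^*$ is bounded by (8), and the Poincaré inequality completes the proof. □

A union bound in Theorem 1, with a larger $\alpha$, covers tuning on a grid, as done in [7].

**Corollary 1** *Let $u^*$ be real analytic and nonconstant, and fix $\delta\in(0,1]$. Take any deterministic grid of at most $N^\alpha$ values of $\beta$ in $(0,1]$. With probability at least $1-N^{-\alpha}$, the KL-TV error in $L^1$ is at least $c(\ln N)^{-d/s}$ at every grid point, while the KL-HS error for $\beta=N^{-1/2}$ is at most $C\exp(-c(\ln N)^{1/s})$. The constants depend also on $u^*$ and $\delta$.*

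For Moffat blur and such images, KL-HS thus converges at a polynomial rate in $N$, and KL-TV at best at a logarithmic rate.

## 4. Features of the restored images

In this section $d=2$ and $\delta=0$. To count all the regions of a solution, we need (F1) even when its edges are arbitrarily close to each other. The lower bound (15) is then unavailable, and we use the curvature equation instead.

Let $\eta$ be real analytic. We call a set *$\eta$-minimal* if it minimizes $\operatorname{Per}(E)-\int_E\eta$. In dimension two, such a set is equivalent to an open set with $C^1$ boundary [22, Theorems 21.8 and 28.1]. By the first variation, the boundary has curvature $\eta$. It therefore consists of finitely many disjoint analytic closed curves.

If boundary curves of two nested $\eta$-minimal sets meet, they are tangent and have the same orientation. By uniqueness for the curvature equation, they coincide.

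### 4.1. A bandwidth estimate for cartoons

Let $\mathcal K=[-3,3]\times[-\frac18,\frac18]$, with coordinates $(y,p)$. For a complex measure $\mu$ on $\mathcal K$ put

$$[\mu]=\max_{0\le a,l<m}\Big|\int y^ap^l\,d\mu\Big| .$$

**Lemma 4.1** *If $\mu$ is supported on at most $m$ points, then*
$$\Big|\int\Phi\,d\mu\Big|\le C^m\|\Phi\|_{C^{2m}(\mathcal K)}[\mu].$$
*If $\Phi$ depends only on $y$, only the moments with $l=0$ are needed.*

*Proof.* Interpolate $\Phi$ in Newton form on an $m\times m$ grid containing the support. The coefficients are divided differences, which are bounded by $2\|\Phi\|_{C^{2m}}$. The monomial coefficients of each basis polynomial have absolute sum at most $C^m$. □

**Lemma 4.2** *Let $m\ge2$ and $1\le\Lambda\le e^m$. Let $\eta$ be real on $\mathbb T^2$, with a holomorphic extension to $|\operatorname{Im}x|<a_2/(4\pi)$ bounded by $\Lambda$. Let $E_1,\dots,E_m$ be nested $\eta$-minimal sets. If the real function $w$ is locally constant outside $\bigcup_j\partial E_j$, then $Hw$ has bandwidth $\Lambda m^C$, where $C$ depends only on $h$.*

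*Proof.* We write $x\preceq y$ for $x\le\exp(m^C)\,y$.

*Step 1: the edges are locally almost parallel.* Fix $z\in\mathbb T^2$, put $\varrho=1/(10\Lambda)$, and let $E$ be one of the sets. Compare $E$ with $E\cup B(z,\varrho)$ and $E\setminus B(z,\varrho)$. The length of $\partial E$ in this disc is then at most $\pi\varrho+\pi\Lambda\varrho^2<3.5\varrho$.

A closed curve inside the disc would have length at least $2\pi/\Lambda$, so there is none. An arc that meets $B(z,\varrho/10)$ has length at least $1.8\varrho$. There is therefore at most one such arc, and its tangent turns by less than $0.35$.

Let $q\in\partial E\cap B(z,\varrho/10)$ have inner normal $\nu$. Along the arc, $|\nu\cdot(x-q)|\le\Lambda|x-q|^2$. It follows that, for $x\in B(z,\varrho/10)$,

$$\nu\cdot(x-q)>\Lambda|x-q|^2\ \Rightarrow\ x\in E,\qquad\nu\cdot(x-q)<-\Lambda|x-q|^2\ \Rightarrow\ x\notin E. \tag{16}$$

Put $\ell=\kappa_0/(\Lambda m^2)$, with $\kappa_0$ a small constant. Let $E\subset E'$ be two of the sets, with boundary points $q,q'\in B(z,6\ell)$ and inner normals $\nu\ne\nu'$. Apply (16) to both sets at

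$$x=q+\sqrt{\ell/\Lambda}\,\frac{\nu-\nu'}{|\nu-\nu'|}.$$

This point would lie in $E\setminus E'$ unless $|\nu-\nu'|\le32\sqrt{\Lambda\ell}=32\sqrt{\kappa_0}/m$.

Choose coordinates $(x,y)$ centred at $z$, with unit length $\ell$, and with the $y$-axis along one of these normals if there is any. For small $\kappa_0$, the boundaries that meet $[-4,4]^2$ are there given by graphs $y=f_j(x)$, $|x|\le4$, with $|f_j'|\le1/(100m)$. The sets lie above the graphs. Writing $\tilde\eta$ for $\eta$ in the new coordinates, all the graphs solve the same equation

$$f''=\ell\,\tilde\eta(x,f)\,(1+f'^2)^{3/2}. \tag{17}$$

After removing repetitions, there are at most $m$ graphs, and they are disjoint. Their vertical extents sum to at most $0.08$. Each of the bands $2<y<3$ and $-3<y<-2$ therefore contains a horizontal strip of width $1/(2m)$ that meets no graph.

Retain the graphs between these two strips. Let $c_j$ be the upward jump of $w$ across the $j$-th one, and define

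$$\mu_z=\sum_jc_j\,\delta_{(f_j(0),f_j'(0))}.$$

Let $f(x;y,p)$ solve (17) with $f(0)=y$ and $f'(0)=p$. For small $\kappa_0$, it is holomorphic on $|x|,|y|<5$, $|p|<1/4$, and satisfies there $|f|\le7$, $|f'|\le1/2$ and $|f''|\le1$.

*Step 2: the moments bound all Fourier coefficients.* All cutoffs below are built from a fixed bump whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. Take a partition of unity subordinate to $O(\ell^{-2})$ discs $B(z,\ell)$, with derivatives $\preceq1$ up to order $2m$. Let $A$ be the largest $[\mu_z]$ over their centres.

In local coordinates, $Dw$ is the sum of the measures $c_j(-f_j'(x),1)\,dx$ carried by the graphs. For each fixed $x$, the integrand of a localized Fourier coefficient of $Dw$ therefore has the form $\int\Phi\,d\mu_z$. Here $\Phi(y,p)$ is the product of the cutoff, the exponential and $(-f',1)$, evaluated along $f(x;y,p)$. Cauchy's estimates give $\|\Phi\|_{C^{2m}}\preceq|\xi|^{2m}$. By Lemma 4.1,

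$$|\hat w(\xi)|\preceq|\xi|^{2m}A,\qquad\xi\ne0. \tag{18}$$

If $A=0$, then $w$ is constant and there is nothing more to prove.

*Step 3: the heights control the slopes.* Fix a centre where $\mu=\mu_z$ has $[\mu]=A>0$. Put

$$g_a(x)=\sum_jc_jf_j(x)^a,\qquad A'=\max_{0\le a<m}\ \max_{-1\le x\le1}|g_a(x)| .$$

We claim that $A\preceq A'$. For $\omega\ge m$ let $\mu^\omega=e^{\mathrm i\omega y}\mu$. For integers $|t|<m$ and $0\le a<m$, the one variable case of Lemma 4.1 gives

$$\Big|\sum_jc_jf_j(t/\omega)^ae^{\mathrm i\omega f_j(t/\omega)}\Big|\preceq\omega^{2m}A'.$$

On the complex polydisc in $(y,p)$ we have $f(t/\omega;y,p)=y+tp/\omega+O(m^2/\omega^2)$. Hence $f^ae^{\mathrm i\omega(f-y)}-y^ae^{\mathrm itp}$ is holomorphic there and has modulus $\preceq1/\omega$. Cauchy's estimates and Lemma 4.1, applied to $\mu^\omega$, yield

$$\Big|\int y^ae^{\mathrm itp}\,d\mu^\omega\Big|\preceq\omega^{2m}A'+[\mu^\omega]/\omega .$$

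Expanding $(\sin p)^l$ in exponentials gives the same bound for the moments of the image of $\mu^\omega$ under $(y,p)\mapsto(y,\sin p)$. Apply Lemma 4.1 to this image, with $\Phi=y^a(\arcsin p)^l$. We obtain

$$[\mu^\omega]\le\exp(m^{C_3})\big(\omega^{2m}A'+[\mu^\omega]/\omega\big),$$

where $C_3\ge1$ does not depend on $\omega$. The choice $\omega=2\exp(m^{C_3})$ gives $[\mu^\omega]\preceq A'$. Finally, Lemma 4.1 with $\Phi=y^ap^le^{-\mathrm i\omega y}$ gives $A\preceq[\mu^\omega]$. The claim follows.

*Step 4: low frequencies bound the moments.* By Lemma 4.1, each $g_a$ is holomorphic on $|x|<5$ with $|g_a|\preceq A$. Thus $|g_a'|\preceq A$ on $[-1,1]$. Together with Step 3, this gives an index $a$ for which

$$A^2\preceq\int_{-1}^1g_a^2\,dx .$$

Let $\chi_1\ge0$ equal one on $[-1,1]$ and be supported in $[-2,2]$. Let $\chi_2$ equal one between the two empty strips and decrease to zero inside them. Set

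$$\chi(x,y)=\chi_1(x)\chi_2(y)\,y^ag_a(x)/A .$$

Its integral against the measure $\partial_yw$ is $A^{-1}\int\chi_1g_a^2\,dx$. In the original coordinates, the derivatives of $\chi$ of any order $j$ are $\preceq(Cm/\ell)^j(j!)^2$. Hence $|\hat\chi(\xi)|\preceq\exp(-c\sqrt{\ell|\xi|/m})$, and Parseval's identity gives

$$A\le\exp(m^C)\sum_{\xi\ne0}|\xi|\,|\hat w(\xi)|\exp\big(-c\sqrt{\ell|\xi|/m}\big).$$

Let $D_1=\Lambda m^{C_4}$. By (18) and $\ln\Lambda\le m$, the frequencies $|\xi|>D_1$ contribute at most $A/2$ when $C_4$ is large. Therefore, by (2),

$$A\preceq\max_{0<|\xi|\le D_1}|\hat w(\xi)|\preceq e^{a_1D_1^s}\|Hw\| .$$

Using (18) once more, we find

$$\|(I-P_{D_2})Hw\|_{H^4}\le\exp(m^C+a_1D_1^s)\,\|Hw\|\sum_{|\xi|>D_2}|\xi|^{2m+4}e^{-a_2|\xi|^s}.$$

For $D_2=m^{C_5}D_1$ with $C_5$ large, the right side is at most $\|Hw\|$. □

### 4.2. The number of regions

Suppose that $u$ takes finitely many values and jumps across finitely many disjoint smooth closed curves. Its *regions* are the connected components of the complement of these curves. We denote by $K(u)$ the number of regions on which $u>0$.

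**Theorem 3** *In the setting of Section 2.1, let $d=2$ and $N^{-1+\gamma}\le\beta\le1$. With probability at least $1-N^{-\alpha}$, the KL-TV problem has a unique solution $u$. It takes finitely many values, its edges are finitely many disjoint analytic closed curves, and*
$$K(u)\le C(\ln N)^{2/s}.$$

*Proof.* We work on $G$. By strict convexity, the values $\lambda_u(X_i)$ are the same for all minimizers. So is the function

$$\eta(x)=\frac1\beta\Big(\frac1N\sum_i\frac{h(X_i-x)}{\lambda_u(X_i)}-1\Big).$$

Optimality and the homogeneity of TV give $TV(v)\ge\int\eta v$ for all $v\ge0$, with equality at every minimizer $u$. By the coarea formula, for almost every $t>0$ the set $E_t=\{u>t\}$ is $\eta$-minimal and $\operatorname{Per}(E_t)=\int_{E_t}\eta$.

Let $e_\xi(x)=e^{-2\pi\mathrm i\xi\cdot x}$. Then $|\hat\eta(\xi)|=\beta^{-1}|\hat h(\xi)||\sigma_\xi|$, where

$$\sigma_\xi=\frac1NZ(e_\xi/\lambda^*)+\frac1N\sum_ie_\xi(X_i)\Big(\frac1{\lambda_u}-\frac1{\lambda^*}\Big)(X_i).$$

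We always have $|\sigma_\xi|\le C$. For $|\xi|\le R$, Lemma 2.1 ii), (6) and Lemma 2.2 iii) give $|\sigma_\xi|\le C\sqrt\beta$. By (5), $\eta$ is bounded on the strip of Lemma 4.2 by

$$\Lambda=C\beta^{-1/2}\le CN^{1/2-\gamma/2}.$$

Take $k=\lceil C_2R^2\rceil$ as in Theorem 1, and $m=2k$. Then $\Lambda\le e^m$ and $\Lambda m^C\le D$. Discard the lower limit, as $j\to\infty$, of the events of Lemma 3.1 with $r=N^{-12}/j$. By Fatou's lemma, it has probability at most $N^{-\alpha}/2$. For the remaining data, no minimizer has a $k$-dimensional $\rho$-flat space, for any $\rho>0$.

*Minimizers with finitely many values.* Let $u$ be such a minimizer. Its level sets are nested and $\eta$-minimal, so its edges are disjoint analytic curves. Suppose that $K(u)\ge k$, and let $V$ be spanned by the indicators of $k$ regions where $u>0$.

A small $w\in V$ preserves nonnegativity and the sign of every jump. Hence (F2) holds for some $\rho>0$. A region with value $t$ is bounded by curves of $\partial\{u\ge t\}$ and $\partial\{u>t\}$. Thus at most $2k$ level sets are involved, and Lemma 4.2 gives (F1). This is a contradiction, so $K(u)<k$.

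*Every minimizer has finitely many values.* Suppose that a minimizer $u$ has essential values $t_0<\dots<t_k$. The points $t_1,\dots,t_{k-1}$ divide $(0,\operatorname{ess\,sup}u)$ into $k$ open intervals $\mathcal I_j$.

We use Richter's theorem [23]: the integral of an integrable function with values in $\mathbb R^{n+1}$ is a finite nonnegative combination of its values, taken on any prescribed set of full measure. We can thus replace $\int_{\mathcal I_j}1_{E_t}\,dt$ by a finite nonnegative combination of indicators of $\eta$-minimal sets $E_t$, $t\in\mathcal I_j$, without changing the quantities $\int v$ and $Hv(X_i)$. Each combination is nonzero, because its integral is positive.

Let $\tilde u$ be the sum of these combinations. The functional $\int\eta v$ is a linear combination of the preserved quantities. Therefore

$$TV(\tilde u)\le\int\eta\tilde u=\int\eta u=TV(u),$$

and $\tilde u$ is a minimizer. Sets $E_t$ from different intervals differ by a set of positive measure. So $\tilde u$ has finitely many values, at least $k$ of them positive. This contradicts the previous step.

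*Uniqueness.* Let $u,u'$ be minimizers. Their mean is a minimizer with fewer than $k$ positive values, and $TV(u+u')=TV(u)+TV(u')$. Hence $|Du|+|Du'|=|D(u+u')|$ as measures. It follows that $w=u-u'$ is locally constant outside the edges of the mean.

By Lemma 4.2, $Hw$ has bandwidth $D$. It vanishes at every $X_i$, so Lemma 2.1 i) gives $Hw=0$. By (2), $w=0$. □

The next result shows that the order of this bound cannot be improved uniformly over the objects.

**Theorem 4** *Let $d=2$ and $N^{-1+\gamma}\le\beta\le N^{-\gamma}$. For each large $N$ there is an object $u^*\ge0$, with $\|u^*\|_{BV}\le1$, whose KL-TV restoration satisfies $K(u)\ge c(\ln N)^{2/s}$ with probability at least $1-N^{-\alpha}$.*

*Proof.* Let $Q=(-\frac12,\frac12)^2$, and let $B_t$ be the centred disc of radius $t<1/8$. Take a smooth $\zeta\ge0$ supported in $B_t$ with $\int\zeta=1$, and put $q=\zeta-1$. We first show that

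$$\int_{E\cap Q}q\le C_6\operatorname{Per}(E;Q) \tag{19}$$

for every smooth open set $E$ with no component compactly contained in $Q$. The constant $C_6$ is independent of $t$ and $\zeta$.

If $E$ misses $B_t$, the left side is nonpositive. If $|E\cap Q|\ge1/8$, it is at most $|Q\setminus E|$, and the relative isoperimetric inequality applies.

In the remaining case, a component of $E\cap Q$ joins $B_t$ to $\partial Q$. Its projection on one axis has length at least $1/4$. The perpendicular segments across $Q$ that lie entirely in $E$ have measure less than $1/8$. The other segments through the projection meet $\partial E$. Thus $\operatorname{Per}(E;Q)\ge1/8$, while the left side of (19) is at most one.

Fix $t$ with $2\pi tC_6\le1/8$, and extend $q$ and $1_{B_t}$ periodically. Choose a trigonometric polynomial $\tilde q$ with $\|q-\tilde q\|_\infty\le1/8$. Let its frequencies lie in $|\xi|\le L_0$, where $L_0\ge2$, and set

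$$j=\lfloor L/L_0\rfloor,\qquad u^*(x)=j^{-1}1_{B_t}(jx).$$

Then $TV(u^*)=2\pi t$ and $\|u^*\|_{BV}\le1$. Work on the event of Theorem 3, and consider $v(x)=ju(x/j)$ on its $j^2$ unit cells.

By (8), the average over the cells of the variation of $v$ is at most $2\pi t+o(1)$. Testing (8) against $1$ and $\tilde q(j\,\cdot)$ shows that the average of $\int vq$ is at least $1-\frac54\pi t^2-o(1)\ge\frac12$.

Next test (8) against translates of the product Fejér kernel of order $j$. This kernel is nonnegative, has integral one, and is at least $cj^2$ on a square of side $1/j$. Since $u^*\le1/j$, we obtain $\int v\le C$ on every cell.

A cell that compactly contains a component of a positive superlevel set of $v$ contains a whole region. There are at most $K(u)$ such cells. On the other cells we integrate (19) over the levels. This gives

$$\tfrac12\le C_6\big(2\pi t+o(1)\big)+C\|q\|_\infty K(u)/j^2 .$$

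Hence $K(u)\ge cj^2\ge c(\ln N)^{2/s}$. □

## 5. Conclusions

We have shown that, under the blur assumption (2), the smoothing parameter can change the order of accuracy of Poisson deblurring. If the object is Lipschitz and nonconstant on some ball, the KL-TV error is bounded below by a negative power of $\ln N$, and very small values of $\delta$ do not remove this barrier. For analytic objects, a fixed $\delta>0$ and a suitable $\beta$ give an error smaller than every negative power of $\ln N$. In two dimensions, with Gaussian blur and $N^{-1+\gamma}\le\beta\le1$, the KL-TV solution is with high probability a unique cartoon with $O(\ln N)$ regions of positive intensity. The representer theorems allow $O(N)$ terms.

The proofs concern the periodic continuous model with exact photon positions and $b>0$. They do not cover counts binned in pixels. Data-driven choices of $\beta$ are covered only on deterministic grids of polynomial size. Regions where the solution vanishes are not counted. The exact exponent of the KL-TV error remains open, as does the location of the transition in $\delta$ between Theorems 1 and 2.
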